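# Transient line currents in resistive meshed networks of current-limited DC-DC converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A current-limiting controller protects each converter of a DC network. We ask whether it also protects the lines, which carry the charge exchanged between output capacitors as well. We assume resistive lines, bounded net injections and equal initial voltages. If the capacitances are proportional to the injection limits, no line current exceeds $1+\sqrt6$ times the sum of those limits, whatever the size, topology, resistances and secondary controller. For arbitrary capacitances the factor is at most $D/2+4$, where $D$ is a divergence between the shares of current and of capacitance. Radial networks show that the coefficient $1/2$ is optimal. With unrestricted capacitances and limits, the supremum of the factor on $n$ nodes is exactly $n-1$. The same estimates bound the time integral of the total variation distance between two starting states of a finite, irreducible, reversible continuous-time Markov chain by $1.73$ times their commute time.

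## 1. Introduction

Safe operation of a DC microgrid requires current limits that hold during transients. Baldivieso-Monasterios et al. (2021) enforce such limits in a meshed network of buck converters with a decentralised bounded integrator. They then study the voltages as Laplacian dynamics with a bounded input, and obtain an attractive neighbourhood of the Laplacian kernel whose radius involves the reciprocal eigenvalues. This leaves a question: *do the lines inherit a current limit from the converters?*

In steady state they do, by the no-gain property of resistive networks (Wolaver, 1970). During a transient, however, charge spreads to successively slower capacitors, and each stage can reverse the current in a given line. An input that follows these reversals adds up all their contributions. The eigenvalue estimate gives no uniform control of this effect, since it deteriorates when a single weak line is attached anywhere in the network.

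Earlier work addresses related quantities. Worst-case voltages of a given grid under current constraints can be bounded by linear programming (Avci and Najm, 2010). Johansson et al. (2017) identify the $\mathcal H_\infty$ gain of a single port with its effective resistance, and use the algebraic connectivity for several ports. Cavanagh et al. (2017) give topology-independent capacitor sizes for transient stability.

Our gain is a sum of heat-kernel differences over sources, for one line. The local divergence of Rabani et al. (1998) sums them over lines, for one source, and Sauerwald and Sun (2012) bound its quadratic version without a spectral gap. Meeting times bound integrated total variation distances by the largest hitting time of the whole chain (Aldous and Fill, 2002, Chapter 14). We know of no earlier peak bound for a line that is independent of the size, topology and resistances of the network.

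The contributions, for resistive lines and equal initial voltages, are the following.

i) Capacitors proportional to the injection limits keep every line current below $1+\sqrt6$ times the total limit. For general capacitors the factor is at most $D/2+4$ (Theorem 1).

ii) For equal capacitors and arbitrary limits, the worst factor over all networks lies between $D/2-\frac12\ln2$ and $D/2+4$. Over all capacitors and limits, its supremum is $n-1$ (Theorem 2).

iii) After a common scaling of the capacitors, the worst case can be approached through the bounded integrator while all voltages stay arbitrarily close to nominal (Proposition 3).

We do not determine the best additive constants.

***Notation***: The network is a connected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and line resistances $r_e>0$. Its conductance Laplacian is $\mathcal L$, and $R_{ab}$ is the effective resistance between $a$ and $b$. Coordinate vectors are $\delta_x$. Convolution on $[0,\infty)$ is $*$, a hat denotes a Laplace transform, and $\|\cdot\|_1$ is the $L^1$ norm, or the total variation norm of a measure. We write $E_\lambda(t)=\lambda e^{-\lambda t}$ and $z_+=\max\{z,0\}$.

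**Definition 1 (Mismatch).** For probability vectors $\rho$ and $\pi>0$, let $U_h=\{x:\rho_x\ge h\pi_x\}$ and $m(h)=\pi(U_h)$. Their mismatch is
$$D=-\int_0^\infty m(h)\ln m(h)\,dh .$$

This is the channel simulation divergence of Goc and Flamich (2024), measured in nats. They show that it dominates the Kullback–Leibler divergence and exceeds it by at most a logarithmic term plus a constant. It vanishes for $\rho=\pi$ and equals $\ln(1/\pi_x)$ for $\rho=\delta_x$. We only need the identities
$$\sum_x\rho_xz_x=\int_0^\infty\sum_{x\in U_h}\pi_xz_x\,dh,\qquad \int_0^\infty m(h)\,dh=1. \tag{1}$$

## 2. Preliminaries

### 2.1 Modelling of the network

Node $x$ has capacitance $C_x>0$, converter current $i_x$ and load current $f_{L,x}$. Its net injection is $u_x=i_x-f_{L,x}$. We use the reduced model of Baldivieso-Monasterios et al. (2021).

**Assumption 1 (Resistive lines).** With $C=\operatorname{diag}(C_x)$,
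$$C\dot v=-\mathcal Lv+u,\qquad i_e=(v_a-v_b)/r_e\quad\text{for } e=(a,b)\in\mathcal E. \tag{2}$$

**Remark 1.** Some restriction on inductance is necessary. For two nodes joined by a line with time constant $\tau$, the transfer function from $u_a$ to $i_e$ is proportional to $\lambda/(\tau s^2+s+\lambda)$, where $\lambda=(C_a^{-1}+C_b^{-1})/r_e$. Its resonance peak is unbounded as $\lambda\tau\to\infty$.

### 2.2 Current control structure

Put $\tilde i_x=i_x-\frac12I_x^{\max}$ and $M_x=\frac12(r_x+k_{P,x})I_x^{\max}$, where $r_x$ is the resistance of the converter inductor $L_x$. The primary loop is
$$L_x\frac{d\tilde i_x}{dt}=-(r_x+k_{P,x})\tilde i_x+M_x\sin\sigma_x,\qquad M_x\frac{d\sigma_x}{dt}=k_{I,x}(i_x^{\rm ref}-i_x)\cos\sigma_x. \tag{3}$$
We use two properties from Section 3.1 of the same paper. The box $\{|\tilde i_x|\le\frac12I_x^{\max},\ |\sigma_x|\le\pi/2\}$ is invariant. For a constant reference in $(0,I_x^{\max})$, the equilibrium with $i_x=i_x^{\rm ref}$ is interior, asymptotically stable, and attracts the interior of the box.

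### 2.3 Constraints and objective

**Assumption 2 (Bounded injections).** We have $v(0)\in\ker\mathcal L$ and $|u_x(t)|\le I_x$, where $I_x\ge0$ and $I_\Sigma=\sum_xI_x>0$.

**Remark 2.** While each load draws between $0$ and $I_x^L$, the loop (3) enforces this bound with $I_x=\max\{I_x^{\max},I_x^L\}$, whichever controller supplies the references. Unequal initial voltages add an exponentially decaying term to the line currents.

Let $C_\Sigma=\sum_xC_x$, $\pi_x=C_x/C_\Sigma$ and $\rho_x=I_x/I_\Sigma$, and let $D$ be the mismatch of $\rho$ and $\pi$. Our objective is to estimate
$$\mathcal W(C,I)=\sup|i_e(t)|/I_\Sigma ,$$
where the supremum runs over connected graphs, resistances, lines, times and injections satisfying Assumption 2.

## 3. Interconnection analysis

In Section 3.1 we write the response to each injection as a cascade through one end of the line. Section 3.2 bounds the modes at that end, and Section 3.3 shows that the other stage attenuates the fast modes for most sources.

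### 3.1 Cascaded structure

Fix nodes $a\ne b$ and put $R=R_{ab}$. The matrix $A=C^{-1}\mathcal L$ is self-adjoint for $\langle z,w\rangle=\sum_x\pi_xz_xw_x$, and $e^{-tA}$ is row-stochastic. Let $\phi\in[0,1]^n$ be the potential with
$$\phi_a=1,\qquad\phi_b=0,\qquad\mathcal L\phi=(\delta_a-\delta_b)/R .$$
Define
$$J(t)=Ae^{-tA}\phi,\qquad\Gamma_x=\|J_x\|_1 .$$
Thus $\Gamma_x$ is the total variation of $t\mapsto(e^{-tA}\phi)_x$. Exchanging $a$ and $b$ replaces $\phi$ by $\mathbf 1-\phi$ and leaves $\Gamma$ unchanged.

**Lemma 1 (Peak gain).** Under Assumptions 1 and 2, the supremum of $|v_a-v_b|/R$ over times and injections is $\sum_xI_x\Gamma_x$. Piecewise constant injections approach it.

*Proof.* We have $(v_a-v_b)/R=(A\phi)^\top Cv$ and $Ce^{-tA}C^{-1}=e^{-tA^\top}$. Variation of constants gives $(v_a-v_b)/R=\sum_xJ_x*u_x$, which proves the upper bound. For the converse, take $u_x(t)=I_x\operatorname{sgn}J_x(T-t)$ and let $T\to\infty$. ∎

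For comparison, a steady state has $\mathbf 1^\top u=0$. Hence $|v_a-v_b|/R=|(\phi-\frac12\mathbf 1)^\top u|\le I_\Sigma/2$.

A prime on a matrix or vector denotes deletion of the index $a$. The matrix $A'$ is positive definite, while $e^{-tA'}$ and $A'\mathbf 1$ have nonnegative entries. Each component of
$$p(t)=e^{-tA'}A'\mathbf 1$$
is therefore a probability density. Let $p_a$ be the unit mass at $t=0$. Since $A_{xa}=-(A'\mathbf 1)_x$, for $s>0$ the equation $(s+A)z=q$ implies
$$z_x=\hat p_x(s)z_a+[(s+A')^{-1}q']_x,\qquad x\ne a. \tag{4}$$
This is the usual first-passage decomposition at $a$.

**Lemma 2 (Cascade).** For every $x$, we have $J_x=p_x*J_a-h_x$, where $h_x\ge0$ and $\|h_x\|_1=1-\phi_x$.

*Proof.* Put $h_a=0$. As $\mathbf 1-\phi$ vanishes at $a$,
$$A'(\mathbf 1-\phi)'=-(A\phi)'=\delta_b/(C_bR)\ge0 .$$
Apply (4) with $z=\hat J(s)$ and $q=A\phi$. This gives the claim with $h_x(t)=[e^{-tA'}A'(\mathbf 1-\phi)']_x$. ∎

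### 3.2 Spectral properties

Let $\psi_0=\mathbf 1,\psi_1,\dots,\psi_{n-1}$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_0=0$ and $\lambda_k>0$ for $k\ge1$. All sums over modes below have $k\ge1$. Put
$$\kappa_k=\psi_k(a)^2,\qquad\beta_k=\langle\phi,\psi_k\rangle^2,\qquad\alpha_k=\psi_k(a)\langle\phi,\psi_k\rangle .$$
Then $J_a=\sum_k\alpha_kE_{\lambda_k}$ and $|\alpha_k|=\sqrt{\kappa_k\beta_k}$. Define
$$K(s)=1+\sum_k\frac{\kappa_ks}{s+\lambda_k},\qquad S(s)=\sum_k\frac{\beta_k\lambda_k}{s+\lambda_k}. \tag{5}$$
The function $K$ increases from $1$ to $K(\infty)=1/\pi_a$.

**Lemma 3 (Spectral trade-off).** For all $s\ge0$,
$$\sum_x\pi_x\hat p_x(s)=\frac1{K(s)},\qquad0\le\hat J_a(s)\le1,\qquad K(s)S(s)\le\frac14 .$$

*Proof.* Dividing $C$ and $\mathcal L$ by $C_\Sigma$ changes none of these quantities, so assume $C_\Sigma=1$. By continuity we may take $s>0$.

The matrix $G=(sC+\mathcal L)^{-1}$ is symmetric, $sGC$ is row-stochastic, and $sG_{aa}=K(s)$. Equation (4) with $z=G\delta_a$ gives $G_{xa}=\hat p_xG_{aa}$. The first claim now follows from $s\sum_xG_{ax}\pi_x=1$.

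Let $\theta=sGC\phi\in[0,1]^n$. Then $\hat J=\phi-\theta=G(\delta_a-\delta_b)/R$, so
$$\hat J_a=1-\theta_a=\frac{G_{aa}(1-\hat p_b)}R,\qquad S=\langle\phi,\hat J\rangle=\frac{\theta_a-\theta_b}{sR}.$$
This proves the second claim. Since $(s+A)\theta=s\phi\ge0$, equation (4) gives $\theta_b\ge\hat p_b\theta_a$. Therefore
$$KS=\frac{G_{aa}(\theta_a-\theta_b)}R\le\theta_a(1-\theta_a)\le\frac14 .\qquad∎$$

The next lemma is a continuous form of the majorisation of tournament scores (Landau, 1953).

**Lemma 4.** Let $\gamma$ be a finite positive measure on $(0,\infty)$, and let $W(s)=1+\int\frac s{s+t}\gamma(dt)$. For every $\nu>0$,
$$\int W^{-\nu}d\gamma\le\int_1^{W(\infty)}w^{-\nu}dw .$$

*Proof.* For $y>0$, put $B=\{W<y\}$ and $z=\gamma(B)$. The identity $\frac s{s+t}+\frac t{s+t}=1$ gives $\int_BW\,d\gamma\ge z+z^2/2$. Hence
$$\int(y-W)_+d\gamma\le\int_1^{1+z}(y-w)\,dw\le\int_1^{W(\infty)}(y-w)_+dw .$$
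Multiply by $\nu(\nu+1)y^{-\nu-2}$ and integrate over $y>0$. ∎

Call a finite family $(\lambda_k,\kappa_k,\beta_k)$, with $\lambda_k>0$ and $\kappa_k,\beta_k\ge0$, *admissible* if its functions (5) satisfy $KS\le1/4$ on $[0,\infty)$. It need not come from a network.

**Lemma 5 (Modal sums).** For an admissible family, with $\Lambda=\ln K(\infty)$,
$$\text{i)}\ \ \sum_k\sqrt{\kappa_k\beta_k}\le\tfrac12\sqrt{\Lambda(1+\Lambda)}\le\tfrac12\Lambda+\tfrac14,\qquad\text{ii)}\ \ \sum_k\sqrt{\frac{\kappa_k\beta_k}{K(\lambda_k)}}\le1 .$$

*Proof.* For any $W$ as in Lemma 4, admissibility gives
$$\sum_k\beta_kW(\lambda_k)=S(0)+\int S\,d\gamma\le\frac14\Big(1+\int\frac{d\gamma}K\Big). \tag{6}$$

For i), take $W=K$. Lemma 4 yields $\sum_k\kappa_k/K(\lambda_k)\le\Lambda$, and then (6) yields $\sum_k\beta_kK(\lambda_k)\le(1+\Lambda)/4$. Apply the Cauchy–Schwarz inequality.

For ii), we use the representation of complete Bernstein functions (Schilling et al., 2012, Theorem 6.2). Suppose a nonnegative function on $(0,\infty)$ has a finite limit at $0$ and extends analytically to $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part in the upper half-plane. Then it has the form $c_0+c_1s+\int\frac s{s+t}\gamma(dt)$ with $c_0,c_1,\gamma\ge0$.

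Both $K$ and its principal square root have these properties. As $W=\sqrt K$ is bounded and $W(0)=1$, it has the form required by Lemma 4. That lemma gives $\int K^{-1}d\gamma=\int W^{-2}d\gamma\le1$, so (6) implies
$$\sum_k\beta_kK(\lambda_k)^{1/2}\le\tfrac12 .$$
Lemma 4 applied to $K$ gives $\sum_k\kappa_kK(\lambda_k)^{-3/2}\le2$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.3 Attenuation of fast modes

The quantity
$$\omega_x(\lambda)=\|p_x*E_\lambda-p_x\|_1$$
measures how far a mode of rate $\lambda$ differs from an instantaneous one, as seen from node $x$. Positivity of $p_x$ lets us bound it by a quadratic functional, which can be summed over the nodes exactly.

**Lemma 6 (Attenuation).** For every $\lambda>0$,
$$\sum_x\pi_x\omega_x(\lambda)^2\le6/K(\lambda).$$

*Proof.* Rescale time so that $\lambda=1$. For $x\ne a$, let $g=p_x*E_1$, so that $\dot g=p_x-g$. Both $g$ and $p_x$ are probability densities. Hence
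$$\omega_x=2\int_0^\infty(g-p_x)_+dt\le2\int_0^\infty\Big|g-\frac t{1+t}p_x\Big|dt=2\int_0^\infty\frac{|g-t\dot g|}{1+t}dt .$$
The Cauchy–Schwarz inequality gives $\omega_x^2\le4Q(g)$, where
$$Q(g)=\int_0^\infty(g-t\dot g)^2dt=2\int_0^\infty g^2dt+\int_0^\infty t^2\dot g^2dt .$$
For $g=E_\ell*E_1=\frac\ell{1-\ell}(e^{-\ell t}-e^{-t})$, direct integration gives
$$\int_0^\infty g^2dt=\frac\ell{2(1+\ell)},\qquad\int_0^\infty t^2\dot g^2dt=\frac\ell{4(1+\ell)}\Big(1+\frac{4\ell}{(1+\ell)^2}\Big),$$
also at $\ell=1$ by continuity. Thus $Q(E_\ell*E_1)\le\frac32\frac\ell{1+\ell}$.

Expand $\mathbf 1=\sum_jc_j\varphi_j$ in orthonormal eigenvectors of $A'$, with eigenvalues $\ell_j$. Then $p=\sum_jc_jE_{\ell_j}\varphi_j$, and Parseval's identity yields
$$\sum_{x\ne a}\pi_x\omega_x^2\le4\sum_jc_j^2Q(E_{\ell_j}*E_1)\le6\sum_j\frac{c_j^2\ell_j}{1+\ell_j}=6\sum_{x\ne a}\pi_x\hat p_x(1).$$
Finally, $\omega_a^2=4\le6\hat p_a(1)$. The result follows from Lemma 3. ∎

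## 4. Line current limitation

We first combine the preceding lemmas into bounds that hold for every network. We then construct radial networks that show their sharpness, and drive the worst case through the primary controller.

### 4.1 Upper bounds

**Proposition 1 (Gain estimates).** For every pair $a\ne b$:

i) $\sum_x\pi_x\Gamma_x\le1+\sqrt6$.

ii) For nonempty $U\subseteq\mathcal V$ with $m=\pi(U)$, we have $\sum_{x\in U}\pi_x\Gamma_x\le m\big(\frac12\ln\frac1m+4\big)$.

iii) For every $x$, we have $\Gamma_x\le\min\{n-1,\frac12\sqrt{\Lambda_{ab}(1+\Lambda_{ab})}\}$, where $\Lambda_{ab}=-\ln\min\{\pi_a,\pi_b\}$.

*Proof.* For $s\ge0$, put $\mu_k=s+\lambda_k$ and $\vartheta_k=\lambda_k/\mu_k$. Laplace transforms show that
$$E_{\lambda_k}=\vartheta_kE_{\mu_k}+(1-\vartheta_k)E_{\mu_k}*E_{\lambda_k}.$$
Since $\sum_k\alpha_k\vartheta_k=\hat J_a(s)$, Lemma 2 becomes
$$J_x=\hat J_a(s)p_x-h_x+\sum_k\alpha_k\vartheta_k(p_x*E_{\mu_k}-p_x)+\sum_k\alpha_k(1-\vartheta_k)\,p_x*E_{\mu_k}*E_{\lambda_k}.$$
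Let $\bar\phi_U$ be the $\pi$-average of $\phi$ on $U$. By exchanging $a$ and $b$ at the outset, we may assume $\bar\phi_U\ge1/2$. Take norms and average over $U$. The Cauchy–Schwarz inequality and Lemma 6 give
$$\frac1m\sum_{x\in U}\pi_x\Gamma_x\le\hat J_a(s)+\frac12+\underbrace{\sqrt{\frac6m}\sum_k\frac{|\alpha_k|\vartheta_k}{\sqrt{K(\mu_k)}}}_{T_1}+\underbrace{\sum_k|\alpha_k|(1-\vartheta_k)}_{T_2}. \tag{7}$$

For i), take $U=\mathcal V$ and $s=0$. Then $\hat J_a(0)=1-\bar\phi_{\mathcal V}\le1/2$ and $T_2=0$. Lemma 5 ii) gives $T_1\le\sqrt6$.

For ii), put $N=12/m$. If $N\ge1/\pi_a$, Lemmas 2 and 5 i) directly give $\Gamma_x\le\frac54+\frac12\ln N$, which suffices. Otherwise choose $s$ with $K(s)=N$.

The family $(\lambda_k,(1-\vartheta_k)\kappa_k,\beta_k)$ is admissible, because its first function in (5) is at most $K$. That function tends to $K(s)=N$ at infinity. Using $1-\vartheta_k\le\sqrt{1-\vartheta_k}$ and Lemma 5 i), we obtain
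$$T_2\le\tfrac12\ln N+\tfrac14 .$$

The family $(\mu_k,\vartheta_k\kappa_k/N,N\vartheta_k\beta_k)$ has the functions $z\mapsto K(s+z)/N$ and $z\mapsto NS(s+z)$, so it is admissible too. Lemma 5 ii) gives
$$\sum_k\frac{|\alpha_k|\vartheta_k}{\sqrt{K(s+\mu_k)}}\le\frac1{\sqrt N}.$$
As $K(s+\mu_k)\le K(2\mu_k)\le2K(\mu_k)$, it follows that $T_1\le\sqrt{12/(mN)}=1$. With $\hat J_a(s)\le1$, the right side of (7) is at most
$$\tfrac12\ln\tfrac1m+\tfrac12\ln12+\tfrac{11}4<\tfrac12\ln\tfrac1m+4 .$$

For iii), $J_x$ is a sum of at most $n-1$ real exponentials, so it changes sign at most $n-2$ times. The function $(e^{-tA}\phi)_x\in[0,1]$ therefore has at most $n-1$ monotone pieces, and $\Gamma_x\le n-1$.

Lemma 5 i) gives the other bound at $a$, and by symmetry at $b$. At every other node, $J_x(0)=0$ and $\frac d{dt}|J_x|\le-(A|J|)_x$ almost everywhere. Integration yields $(A\Gamma)_x\le0$, so the maximum principle gives $\Gamma_x\le\max\{\Gamma_a,\Gamma_b\}$. ∎

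These estimates give the main result.

**Theorem 1 (Line current limitation).** Suppose Assumptions 1 and 2 hold. For all $a\ne b$ and $t\ge0$,
$$\frac{|v_a(t)-v_b(t)|}{R_{ab}I_\Sigma}\le\min\Big\{(1+\sqrt6)\max_x\frac{\rho_x}{\pi_x},\ \ \frac D2+4,\ \ \frac12\sqrt{\Lambda_{ab}(1+\Lambda_{ab})},\ \ n-1\Big\}. \tag{8}$$
In particular, if the capacitances are proportional to the limits $I_x$, every line $e=(a,b)$ satisfies
$$|i_e(t)|\le(1+\sqrt6)\frac{R_{ab}}{r_e}I_\Sigma\le(1+\sqrt6)I_\Sigma .$$

*Proof.* By Lemma 1, the left side of (8) is at most $\sum_x\rho_x\Gamma_x$. The second bound follows from (1) and Proposition 1 ii), applied to each nonempty $U_h$. The others follow from parts i) and iii). For a line, $R_{ab}\le r_e$. ∎

**Remark 3.** The ratios $R_{ab}/r_e$ sum to $n-1$ over the lines (Foster, 1949). With proportional capacitors, the average of the worst-case line peaks is thus at most $(1+\sqrt6)I_\Sigma(n-1)/|\mathcal E|$. Meshing improves this guarantee.

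**Corollary 1 (Reversible chains).** Consider a finite, irreducible, reversible continuous-time Markov chain with transition kernel $P_t$ and hitting times $T_x$. For all states $a\neq b$,
$$\int_0^\infty\frac12\sum_x|P_t(a,x)-P_t(b,x)|\,dt\le\frac{1+\sqrt6}2\,(\mathbb E_aT_b+\mathbb E_bT_a).$$

*Proof.* Write the generator as $-C^{-1}\mathcal L$, with $C=\operatorname{diag}(\pi)$ for the stationary law $\pi$. In this normalisation the commute time equals $R_{ab}$ (Aldous and Fill, 2002, Chapter 3). Reversibility gives $\pi_xJ_x(t)=(P_t(a,x)-P_t(b,x))/R_{ab}$. Apply Proposition 1 i). ∎

### 4.2 Worst-case networks

We attach the nodes one at a time to the side of a central line that has less capacitance, using ever weaker lines.

Number the nodes and put $m_k=\pi_1+\dots+\pi_k$. Define $\xi_k$ and $\bar\xi_k=m_k^{-1}\sum_{j\le k}\pi_j\xi_j$ recursively. Start with $\xi_1=1$. For $k\ge2$, set $\xi_k=0$ if $\bar\xi_{k-1}>1/2$, and $\xi_k=1$ otherwise. Then $\xi_2=0$ and
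$$d_k:=|\xi_k-\bar\xi_{k-1}|\ge\tfrac12 .$$
Join $a=1$ to $b=2$ with conductance $\varepsilon^2$. Join each $k\ge3$, with conductance $\varepsilon^k$, to node $1$ if $\xi_k=1$ and to node $2$ otherwise.

**Proposition 2 (Radial networks).** In this tree,
$$\liminf_{\varepsilon\to0}\Gamma_x\ge\frac{m_{x-1}}{m_x}d_x+\sum_{k>x}\frac{\pi_k}{m_k}d_k, \tag{9}$$
where the first term is absent for $x=1$.

*Proof.* Here $\phi=\xi$. Let $A_k$ be the part of $A$ due to the lines among the first $k$ nodes. Both matrices generate contractions, so Duhamel's formula gives
$$\|e^{-tA}-e^{-tA_k}\|\le t\|A-A_k\|=O(t\varepsilon^{k+1}).$$
The nonzero eigenvalues of $A_k$ are at least $c\varepsilon^k$, with $c>0$ independent of $\varepsilon\le1$.

Take $t_1=0$ and $t_k=\varepsilon^{-k-1/2}$ for $k\ge2$. Then $(e^{-t_kA}\xi)_x$ tends to $\bar\xi_k$ for $x\le k$, and to $\xi_x$ for $x>k$. Between $t_{k-1}$ and $t_k$, the limiting increment has modulus $d_k\pi_k/m_k$ if $x<k$, and $d_km_{k-1}/m_k$ if $x=k$. The total variation $\Gamma_x$ dominates the sum of these moduli in the limit. ∎

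**Theorem 2 (Sharpness).** For the model of Assumptions 1 and 2:

i) With $\chi=\max_xC_x/\min_xC_x$,
$$\tfrac12D-\tfrac12\ln(1+\chi)\le\mathcal W(C,I)\le\tfrac12D+4 .$$

ii) Replace each node by $N$ nodes with capacitance $C_x/N$ and limit $I_x/N$. Then $D$ is unchanged and $\liminf_{N\to\infty}\mathcal W\ge\frac12D+1$.

iii) On $n$ nodes, $\sup_{C,I}\mathcal W(C,I)=n-1$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, number the nodes by nonincreasing $\rho_x/\pi_x$, so that each nonempty $U_h$ has the form $\{1,\dots,j\}$. The central line of the tree has $r_e=R_{ab}$, so $\mathcal W\ge\sum_x\rho_x\Gamma_x$ by Lemma 1. Summing (9) gives
$$\liminf_{\varepsilon\to0}\sum_{x\le j}\pi_x\Gamma_x\ge\sum_{k\le j}\pi_k\Big(1-\frac{\pi_k}{m_k}\Big)+\frac{m_j}2\sum_{k>j}\frac{\pi_k}{m_k}. \tag{10}$$
Let $\bar\pi=\max_x\pi_x$. Since $\pi_k/m_k\ge\ln\frac{m_k+\bar\pi}{m_{k-1}+\bar\pi}$,
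$$\sum_{k>j}\frac{\pi_k}{m_k}\ge\ln\frac1{m_j}-\ln\Big(1+\frac{\bar\pi}{m_j}\Big).$$

For i), discard the first sum on the right of (10), use $\bar\pi/m_j\le\chi$, and integrate by (1).

For ii), subdivision preserves the step function $m(h)$ and makes every $\pi_k$ of order $1/N$. Thus $\bar\pi\to0$ and
$$\sum_k\pi_k^2/m_k\le\bar\pi\big(1+\ln(1/\pi_1)\big)\to0 .$$
For each of the finitely many positive values $m$ of $m(h)$, the right side of (10) is therefore at least $m(1+\frac12\ln\frac1m)-o(1)$. Integrate by (1).

For iii), take $I=\delta_1$ and $C_k=\eta^k$ with $\eta\to\infty$. Then $\pi_k/m_k\to1$ and $d_k\to1$, so the right side of (9) tends to $n-1$ for $x=1$. ∎

By part ii), the constant $1+\sqrt6$ in Theorem 1 and Corollary 1 cannot be replaced by a number below $1$. Even identical converters can therefore approach twice the steady-state bound $I_\Sigma/2$.

### 4.3 Closed-loop realisation

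**Proposition 3 (Worst case near nominal voltage).** Suppose Assumption 1 holds. Fix $C$, the primary loops (3) and $v^*>0$, and put $I_x=\frac12I_x^{\max}$. Let node $x$ feed a constant power load $v^*I_x$, and start from $v=v^*\mathbf 1$, $\tilde i=0$, $\sigma=0$.

For every $\epsilon>0$, there are a network, a common scaling of the capacitances, a time $T$ and piecewise constant references in $(0,I_x^{\max})$ such that
$$\max_x|v_x(t)-v^*|\le\epsilon\ \text{ on }[0,T],\qquad|i_e(T)|\ge(\mathcal W(C,I)-\epsilon)I_\Sigma$$
for some line $e$.

*Proof.* By Lemma 1, choose a network and a piecewise constant input $u^\circ$ on $[0,T_0]$, with $|u_x^\circ|<I_x$, for which $|i_e(T_0)|>(\mathcal W-\epsilon)I_\Sigma$. Replace $(C,\mathcal L)$ by $(\mu^2C,\mu\mathcal L)$ and apply $i_x^{\rm ref}(t)=I_x+u_x^\circ(t/\mu)$. The variable $z(\tau)=\mu(v(\mu\tau)-v^*\mathbf 1)$ satisfies
$$C_x\frac{dz_x}{d\tau}=-(\mathcal Lz)_x+\tilde i_x(\mu\tau)+\frac{I_xz_x}{\mu v^*+z_x},$$
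and the line current is $(z_a-z_b)/r_e$, with the original $r_e$.

Attraction in (3) is uniform on compact subsets of the interior of the box. By induction over the switching intervals, $\tilde i(\mu\tau)\to u^\circ(\tau)$ boundedly and almost everywhere as $\mu\to\infty$. The last term is $O(1/\mu)$ for bounded $z$.

Grönwall's inequality now shows that $z$ converges uniformly on $[0,T_0]$ to the response of (2) to $u^\circ$ from zero. Hence $v-v^*\mathbf 1=O(1/\mu)$, and both claims hold with $T=\mu T_0$ for large $\mu$. ∎

These references are chosen adversarially. We do not claim that a particular secondary controller generates them.

## 5. Examples

**Example 1 (Six converters).** For six equal capacitors, (8) gives $\mathcal W\le\frac12\sqrt{\ln6\,(1+\ln6)}<1.12$. With a single active source, (9) gives
$$\mathcal W\ge\tfrac12+\tfrac16+\tfrac16+\tfrac1{10}+\tfrac1{10}>1.03 .$$
A line can thus carry more than the only injection limit in the network.

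The six-node mesh of Baldivieso-Monasterios et al. (2021) consists of three parallel paths with two, two and three lines. If its capacitors are equal and its resistances are equal, then $R_{ab}/r_e\in\{11/16,3/4\}$. Every line then carries less than $0.84I_\Sigma$.

**Example 2 (Large networks).** With $n$ equal capacitors and one active source, $D=\ln n$, so $\mathcal W=\frac12\ln n+O(1)$. If $k$ sources share the total limit equally, then $\mathcal W=\frac12\ln(n/k)+O(1)$. For $k=n$, the constant $1+\sqrt6$ improves on the logarithmic bound in (8) beyond about 600 nodes.

## 6. Conclusions

With resistive lines and equal initial voltages, limits on the net injections induce line limits that do not depend on how the network is wired. Proportional sizing of the capacitors makes the amplification factor independent of the number of nodes. For bounded capacitance ratios, the worst factor is half the mismatch $D$, up to an additive constant.

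The best universal factor under proportional sizing lies between $1$ and $1+\sqrt6$. Its exact value remains open, as does an extension to sufficiently damped inductive lines.
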